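\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\dimp}{\Leftrightarrow}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Met}{\mathit{Met}}
\newcommand{\Cov}{\mathit{Cov}}
\newcommand{\link}{\mathit{link}}
\newcommand{\pad}{\mathit{pad}}
\newcommand{\full}{\mathit{full}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\AXS}{\mathrm{AX}_{\Sub}}

\begin{document}
\title{\bf Multi-Agent Only Knowing About a Subject:\\ A Dichotomy}
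\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern and Lakemeyer axiomatized only knowing for many agents, and asked whether their approach extends to statements such as ``all that Jill knows \emph{about Tweety} is $\alpha$''. We take a subject to be a set of primitive propositions and interpret ``about'' by forgetting everything else. We consider all structures that keep Levesque's truth conditions and satisfy three postulates: on agreement about a subject, on the independence of subjects, and on which epistemic states exist. Such structures exist, and for K45 agents each gives a conservative extension of Halpern and Lakemeyer's logic.

We prove a dichotomy for two or more agents and any finite family of infinite, decidable subjects whose nonempty differences are infinite. Suppose that any two subjects are nested or, if beliefs are required to be consistent, that any two are nested or disjoint. Then all structures have the same logic. It is decidable, it has a complete axiomatization, and it is the logic of a structure whose epistemic states are finite knowledge bases. In every other case there are continuum many logics, and none of them is recursively enumerable. Axiomatizability also fails if all finite subjects are allowed, although the language is propositional and has no fixed-point operators.
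\end{abstract}

\section{Introduction}

In Levesque's logic of only knowing \cite{Lev90}, a default conclusion is an ordinary consequence of a premise about the limits of an agent's knowledge. Halpern \cite{Hal93} and Lakemeyer \cite{Lak93a} extended the logic to many agents, so that Jack could work out which default conclusions Jill will draw. Halpern and Lakemeyer \cite{HL01} found defects in both extensions. They isolated three properties of Levesque's semantics that a multi-agent version should try to keep, and proposed an axiom system AX$'$, interpreted in a model made of maximal consistent sets. Other semantics have since been given by Waaler and Solhaug \cite{WS05}, Belle and Lakemeyer \cite{BL10}, Aucher and Belle \cite{AB15}, and de Lima, Lorini, and Schwarzentruber \cite{LLS23}, and common knowledge has been added \cite{BL15,CPB23}.

To use these logics in the intended way, Jack has to know everything that Jill knows, on every topic. What he may actually know is all that she knows \emph{about Tweety}. Lakemeyer \cite{Lak93b} formalized this weaker premise within the canonical-model semantics, which is one of the two found wanting in \cite{HL01}. Halpern and Lakemeyer regard the weaker premise as the more appropriate one, and end their paper by asking whether their other approaches can accommodate it. We take up this question for AX$'$.

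We identify a subject with a set $\pi$ of primitive propositions. As in Lewis \cite{Lew88}, it induces an equivalence relation on worlds. Here two worlds agree on $\pi$ if they agree on the facts about $\pi$ and on what each agent knows about $\pi$. What an agent knows about $\pi$ is what remains when she forgets everything else, in the manner of Lin and Reiter \cite{LR94}. We do not use the definition of \cite{Lak93b}, and our results are not about that logic.

Given the history of the area, a negative result about one particular semantics would only invite another semantics. We therefore state postulates, all true of Levesque's single-agent semantics, and study every structure that satisfies them. We call these \emph{Levesque structures}. We treat both K45 agents, as in \cite{HL01}, and KD45 agents, whose beliefs are consistent.

The answer turns on how the subjects overlap. Say that two subjects \emph{cross} if neither contains the other and, for KD45 agents, they also intersect. Consider a finite family of decidable subjects in which every subject and every nonempty difference of subjects is infinite. (Levesque's own completeness theorem already needs infinitely many propositions \cite{HL01}.) We prove the following.
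\begin{itemize}
\item If no two subjects cross, the postulates determine the logic. It is decidable, and it has a complete axiomatization with no satisfiability operator. It is also the logic of a structure in which a world is a truth assignment together with one finite knowledge base for each agent. For KD45 agents this covers subjects arranged in a taxonomy.
\item If two subjects cross, then no Levesque structure has a recursively enumerable logic, and continuum many different logics occur. Moreover, no Levesque structure has only finite knowledge bases as its states.
\end{itemize}
The failure of axiomatizability also holds for the language that allows every finite subject. Halpern and Lakemeyer \cite{HL95} proved such a failure for first-order only knowing, where undecidability is present from the start. Our language is propositional, and the difficulty is produced by two subjects alone.

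With the single subject consisting of all propositions, the first result says that the postulates force AX$'$. It also gives AX$'$ a semantics with no bound on depth, in which possible and impossible worlds are exact complements and truth is computable.

Section~\ref{sec:sem} states the postulates, relates them to AX$'$, and shows that they can be satisfied. Section~\ref{sec:tame} treats subjects that do not cross, and Section~\ref{sec:wild} those that do. Section~\ref{sec:concl} lists what remains open.

\section{What Should a Semantics for Subjects Look Like?}\label{sec:sem}

Fix $n\ge 2$ agents and primitive propositions $\Phi=\{p_0,p_1,\ldots\}$. A \emph{subject} is a nonempty subset of $\Phi$. A \emph{family} is a set $\Sub$ of subjects with $\Phi\in\Sub$. Once a family is fixed, ``subject'' means a member of it. Formulas are built from $\Phi$, $\true$, and $\false$ using the Boolean connectives and the operators $L_i$ and $N_i^\pi$, for each agent $i$ and each $\pi\in\Sub$.

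We read $L_i\alpha$ as ``$i$ knows at least $\alpha$'' and $N_i^\pi\neg\alpha$ as ``everything $i$ knows about $\pi$ follows from $\alpha$''. Only knowing about $\pi$ is their conjunction:
\[ O_i^\pi\alpha \;=\; L_i\alpha\land N_i^\pi\neg\alpha .\]
The formula $\alpha$ may mention propositions outside $\pi$. We write $N_i$ and $O_i$ when $\pi=\Phi$. A formula is \emph{$i$-subjective} if it is a Boolean combination of formulas that begin with an operator of agent $i$. It is \emph{$i$-objective} if it is a Boolean combination of primitive propositions and formulas that begin with an operator of some other agent.

\subsection{Levesque Structures}

A \emph{structure} $M$ has a nonempty set $Z$ of \emph{states of nature}, each of which assigns truth values to $\Phi$, and a nonempty set $T_i$ of \emph{epistemic states} for each agent. From now on ``state'' by itself means epistemic state. The worlds are the members of $Z\times T_1\times\cdots\times T_n$. What agent $i$ can conceive of is the set
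\[ S_i=Z\times\prod_{j\ne i}T_j .\]
To each $e\in T_i$ the structure assigns a subset of $S_i$, the possibilities that $e$ leaves open. Distinct states are assigned distinct sets, and we use the same letter for a state and its set.

Finally, for each $\pi\in\Sub$ there is an equivalence relation $\equiv_\pi$ on $Z$ and on each $T_i$, which we extend coordinatewise to products. For $X\subseteq S_i$, the result of forgetting all but $\pi$ is
\[ X^\pi=\{x\in S_i : x\equiv_\pi y \text{ for some } y\in X\}.\]
We call $X$ \emph{$\pi$-closed} if $X^\pi=X$.

To evaluate an operator of agent $i$, write a world as $(e,x)$ with $e\in T_i$ and $x\in S_i$. Then
\[
\begin{array}{lcl}
(e,x)\models L_i\phi &\text{iff}& (e,y)\models\phi \text{ for all } y\in e,\\
(e,x)\models N_i^\pi\phi &\text{iff}& (e,y)\models\phi \text{ for all } y\in S_i-e^\pi .
\end{array}
\]
The other clauses are the usual ones. The \emph{logic of $M$} is the set of formulas valid in $M$, that is, true at all its worlds. The truth of an $i$-subjective formula depends only on $e$. The truth of an $i$-objective formula $\alpha$ depends only on $x$, so $\alpha$ has an extension $[\alpha]\subseteq S_i$. Such sets are called \emph{definable}. For $i$-objective $\alpha$,
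\begin{equation}\label{eq:truth}
e\models L_i\alpha \text{ iff } e\subseteq[\alpha],\qquad
e\models N_i^\pi\neg\alpha \text{ iff } [\alpha]\subseteq e^\pi .
\end{equation}

A formula is \emph{reduced} if each operator of each agent $i$ is applied to an $i$-objective formula. Let $\nabla$ be an operator of agent $i$, and let the $i$-subjective formula $\chi$ occur in $\phi$ outside all modal operators. Replacing that occurrence by a constant gives the valid formula
\begin{equation}\label{eq:reduce}
\nabla\phi\;\dimp\;(\chi\land\nabla\phi[\true/\chi])\lor(\neg\chi\land\nabla\phi[\false/\chi]).
\end{equation}
Working from the inside out, we can thus turn every formula into an equivalent reduced one.

Two of the three properties singled out in \cite{HL01} are already in place: the agent's state is held fixed when $N_i$ is evaluated, and what is conceivable does not depend on that state. The third asks that every subset of $S_i$ be a state. For two agents this would give both $|T_1|>|T_2|$ and $|T_2|>|T_1|$. We ask instead for an algebra of subsets. There are two versions of the definition, which we call the K45 case and the KD45 case. All results apply to both unless we say otherwise.

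\begin{definition}\label{def:lev}
An \emph{event} in $S_i$ is a set that is either empty or a state of agent $i$. A \emph{Levesque structure} is a structure that satisfies the following postulates.
\begin{description}
\item[P1 (Agreement).] The relation $\equiv_\Phi$ is equality, and $\equiv_\pi$ refines $\equiv_\rho$ if $\rho\subseteq\pi$. If $z\equiv_\pi z'$, then $z$ and $z'$ give the same truth values to the members of $\pi$. For states, $e\equiv_\pi f$ iff $e^\pi=f^\pi$.
\item[P2 (Independence).] (a) For all $z\in Z$ and $q\in\Phi$ there is a $z'$ whose truth assignment differs from that of $z$ exactly at $q$, and such that $z'\equiv_\pi z$ whenever $q\notin\pi$.

(b) Any two of the relations $\equiv_\pi$ commute, on $Z$ and on each $T_i$.

(c) In the KD45 case, if $\pi_1,\ldots,\pi_m$ are pairwise disjoint and $x_1,\ldots,x_m$ all lie in $Z$, or all in one $T_i$, then there is an $x$ with $x\equiv_{\pi_l}x_l$ for all $l$.
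\item[P3 (Comprehension).] The events in $S_i$ include the definable sets, and are closed under complement, intersection, and each operation $X\mapsto X^\pi$. The empty set is a state in the K45 case, and is not a state in the KD45 case.
\end{description}
\end{definition}

With one agent, with $Z$ the set of truth assignments, and with all sets as events, these postulates hold in Levesque's semantics. We refer to the use of P2(a) as \emph{flipping} $q$. Flipping $q$ at a world leaves the agents' states alone, so it affects no formula in which $q$ does not occur.

P2(c) cannot be required in the K45 case. Whether an agent is inconsistent is then part of every subject, so even disjoint subjects have something in common. This explains the following definition.

\begin{definition}
Two subjects \emph{cross} if neither contains the other and, in the KD45 case, they are not disjoint. A family $\Sub$ is \emph{regular} if it is finite, its members are decidable sets, and $\pi-\rho$ is empty or infinite for all $\pi,\rho\in\Sub\cup\{\emptyset\}$.
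\end{definition}

We first check that $O_i^\pi$ means what it should.

\begin{proposition}
Let $M$ be a Levesque structure and let $\alpha,\phi$ be $i$-objective. Suppose that all primitive propositions and subjects in $\phi$ lie within $\pi$. If $e\models O_i^\pi\alpha$, then $e\models L_i\phi$ iff $\alpha\rimp\phi$ is valid in $M$.
\end{proposition}

\begin{proof}
If $X$ is $\pi$-closed and $\rho\subseteq\pi$, then the conditions $f\subseteq X$ and $X\subseteq f^\rho$ on a state $f$ depend only on $f^\pi$. By P1 and induction on reduced formulas, $[\phi]$ is $\pi$-closed. Since $e\subseteq[\alpha]\subseteq e^\pi$, we have $e\subseteq[\phi]$ iff $[\alpha]\subseteq[\phi]$.
\end{proof}

\begin{example}
Let $p\in\pi$ say that Tweety flies, and let $\phi$ be Jill's default $\neg L_2\neg p\rimp p$. Suppose that $e\models O_2^\pi\phi$. If $e\models L_2\neg p$, then $\phi$ holds at every $(e,x)$, so $e^\pi=S_2$. But then $e$ meets $[p]$, a contradiction. Hence $e\models\neg L_2\neg p$, and so $e\models L_2p$. Therefore Jack can draw the expected conclusion: $L_1O_2^\pi\phi\rimp L_1L_2p$ is valid. If $q\notin\pi$, the state $[p\land q]$ satisfies $O_2^\pi\phi$. Thus Jack's premise, unlike $L_1O_2\phi$, allows Jill to know $q$.
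\end{example}

The system AX$'$ has an additional operator $\Val$, with dual $\Sat$. It consists of propositional logic, distribution and necessitation for all operators, mutual introspection for $L_i$ and $N_i$, and four further axioms that we recall in the next proof. We use the following fact \cite[Proposition~5.1]{HL01}: if $\phi$ does not contain $\Val$ and AX$'$ does not prove $\phi$, then AX$'$ proves $\neg\Val(\phi)$.

\begin{proposition}\label{prop:ax}
In the K45 case, let $M$ be a Levesque structure for any family. A formula whose only operators are the $L_i$ and $N_i$ is valid in $M$ iff it is provable in AX$'$.
\end{proposition}

\begin{proof}
Interpret $\Val$ as validity in $M$. By the fact just quoted, it suffices to show that AX$'$ is sound. Only the four further axioms need comment.

The axiom $\Sat(\neg\alpha)\rimp(N_i\alpha\rimp\neg L_i\alpha)$, for $i$-objective $\alpha$, follows from (\ref{eq:truth}). The second axiom says that satisfiable propositional formulas are satisfiable; this follows by flipping. The third says that a satisfiable $i$-objective formula and a satisfiable $i$-subjective formula are jointly satisfiable; this holds because the set of worlds is $T_i\times S_i$.

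The fourth says that, for $i$-objective formulas, if $\alpha\lor\gamma$ is valid and each $\alpha\land\beta_k$ and each $\gamma\land\delta_l$ is satisfiable, then so is
\[ L_i\alpha\land\bigwedge_k\neg L_i\neg\beta_k\land N_i\gamma\land\bigwedge_l\neg N_i\neg\delta_l .\]
The state $[\alpha\land(\neg\gamma\lor q)]$, where $q$ occurs in none of these formulas, is a witness.
\end{proof}

\subsection{The Postulates Can Be Satisfied}

P3 is circular, since the sets that must be states are defined in terms of the states. We deal with this by the automorphism method that Jensen \cite{Jen69} and Boffa \cite{Bof88} developed for set theories with a universal set.

\begin{theorem}\label{thm:exist}
Every family has a Levesque structure.
\end{theorem}

\begin{proof}
Identify $p_l$ with $l$. Define finite sets by recursion:
\[ A_m=\{0,1\}^m\times\prod_{l<m}B_l^{\,n-1},\]
where $B_l$ is the set of all subsets of $A_l$ (all nonempty subsets, in the KD45 case). Define $\equiv_\pi$ on $\{0,1\}^m$ as agreement at the positions in $\pi$, on $B_l$ by $X^\pi=Y^\pi$, and on $A_m$ coordinatewise.

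By induction, the first sentence of P1 and P2(b),(c) hold on all these sets. Indeed, they pass to products, and they pass from $A_l$ to $B_l$. For P2(b), if $X\equiv_\pi Y\equiv_\rho X'$, then $X\equiv_\rho X^\rho\cap X'^\pi\equiv_\pi X'$. For P2(c), given nonempty $X_1,\ldots,X_m$, take $\bigcap_l X_l^{\pi_l}$.

All of this is definable in the structure $\mathcal H$ of hereditarily finite sets, expanded by a predicate for each subject. By the Ehrenfeucht--Mostowski theorem \cite{EM56}, there is an elementarily equivalent structure $\mathcal H^*$ with an automorphism $J$ and natural numbers $\mu<\nu$ of $\mathcal H^*$ such that $J(\mu)=\nu$. (Take the Skolem hull of an increasing $\mathbb Z$-indexed sequence of indiscernible numbers, and shift the sequence.) Since $J$ fixes the standard numbers, $\nu$ is nonstandard. Computing in $\mathcal H^*$, put
\[ T_i=B_\mu,\qquad Z=\{0,1\}^\nu\times\prod_{l<\nu,\ l\ne\mu}B_l^{\,n-1}.\]
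Bit $l$ gives the truth value of $p_l$. Rearranging coordinates identifies $S_i$ with $A_\nu$. To $e\in B_\mu$ assign the set of members of $J(e)\in B_\nu$.

The map $J$ is a bijection from $B_\mu$ to $B_\nu$ that preserves each $\equiv_\pi$, so P1 holds. P2(a) holds by changing a bit, and P2(b),(c) transfer from $\mathcal H$. The events are exactly the subsets of $A_\nu$ that exist in $\mathcal H^*$, so they have the closure properties in P3. If $X$ is an event, the states contained in $X$, and the states whose $\pi$-closure contains $X$, form the sets
\[ \{e\in B_\mu: e\subseteq J^{-1}(X)\}\quad\text{and}\quad\{e\in B_\mu: J^{-1}(X)\subseteq e^\pi\},\]
where both conditions are read in $\mathcal H^*$. These sets exist in $\mathcal H^*$. By (\ref{eq:truth}) and induction on reduced formulas, every definable set is an event.
\end{proof}

\section{Subjects That Do Not Cross}\label{sec:tame}

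Throughout this section, $\Sub$ is a regular family in which no two subjects cross. Thus two subjects that intersect are nested, and disjoint subjects occur only in the KD45 case.

\subsection{Types and Profiles}

Fix a finite set $P\subseteq\Phi$. We describe members of $S_i$ by \emph{types} and members of $T_i$ by \emph{profiles}. The definition is syntactic and makes no reference to a structure.

\begin{definition}
A \emph{$0$-type} is a complete conjunction of literals over $P$. Its restriction $c|\pi$ consists of the literals over $P\cap\pi$.

Suppose that the $k$-types for agent $i$ and their restrictions have been defined. A \emph{cell} is a pair $(\pi,c|\pi)$, where $\pi\in\Sub$ and $c$ is such a type. A \emph{$k$-profile} for $i$ is a pair $\Pi=(\Met,\Cov)$ of a set of $k$-types for $i$ and a set of cells, such that
\begin{itemize}
\item if $(\pi,d)\in\Cov$, then $d=c|\pi$ for some $c\in\Met$;
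\item if $(\pi,c|\pi)\in\Cov$ and $\rho\subseteq\pi$, then $(\rho,c|\rho)\in\Cov$;
\item in the KD45 case, $\Met\ne\emptyset$.
\end{itemize}
The formula $\Pi|\pi$ has two conjuncts for each cell $(\rho,d)$ with $\rho\subseteq\pi$. The first is $\neg L_i\neg d$ if $d=c|\rho$ for some $c\in\Met$, and $L_i\neg d$ otherwise. The second is $N_i^\rho\neg d$ if $(\rho,d)\in\Cov$, and its negation otherwise.

A \emph{$(k+1)$-type} for $i$ consists of a $0$-type and a $k$-profile for each $j\ne i$. Its restriction to $\pi$ is the conjunction of their restrictions to $\pi$.
\end{definition}

We identify a type $c$ with the formula $c|\Phi$, and a profile $\Pi$ with $\Pi|\Phi$. Distinct restrictions to the same subject contradict each other propositionally. If $\rho\subseteq\pi$, then $c|\rho$ is a subconjunction of $d=c|\pi$, so we may also write it as $d|\rho$. A state $e$ \emph{covers} the cell $(\rho,d)$ if $[d]\subseteq e^\rho$.

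The next lemma says that knowledge about disjoint subjects can be combined, exactly, within any type that is compatible with it. Amalgamating a finite description with a full equivalence is a familiar route to uniform interpolation \cite{Vis96,FLD19}. What has to be added here is control over which cells are covered.

\begin{lemma}\label{lem:amalg}
Let $M$ be a Levesque structure, let $c$ be a $k$-type and $\Pi$ a $k$-profile for $i$, and let $\pi_1,\ldots,\pi_m$ be pairwise disjoint subjects, where $m\ge0$.
\begin{enumerate}
\item[(a)] Each member of $S_i$ satisfies exactly one $k$-type, and each $[c|\pi]$ is $\pi$-closed.
\item[(b)] If $x_l\in[c|\pi_l]$ for all $l$, then there is an $x\in[c]$ with $x\equiv_{\pi_l}x_l$ for all $l$. In particular, $[c]\ne\emptyset$ and $[c]^\pi=[c|\pi]$.
\item[(c)] Each $e\in T_i$ satisfies exactly one $k$-profile, and whether $e\models\Pi|\pi$ depends only on $e^\pi$.
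\item[(d)] If $f_l\models\Pi|\pi_l$ for all $l$, then there is a state $e\models\Pi$ with $e\equiv_{\pi_l}f_l$ for all $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$, for all agents at once. For $k=0$, part (a) follows from P1. For (b), choose $x$ with $x\equiv_{\pi_l}x_l$ for all $l$, using P2(c) if $m\ge2$. Then flip members of $P-\bigcup_l\pi_l$ as needed. Parts (a) and (b) for $k+1$ follow by treating the coordinate $Z$ in the same way, and applying (c) and (d) for $k$ to the other coordinates. It remains to derive (c) and (d) from (a) and (b) at the same level.

For (c), let $\Met$ consist of the types whose extensions meet $e$, and let $\Cov$ consist of the cells that $e$ covers. Suppose that $e$ covers $(\pi,c|\pi)$. Since $[c|\pi]$ is nonempty and $\pi$-closed, $e$ meets it. If $\rho\subseteq\pi$, then $[c|\rho]=[c]^\rho\subseteq(e^\pi)^\rho=e^\rho$. So $(\Met,\Cov)$ is a profile, and $e$ satisfies it. The last assertion of (c) follows from (a) and (\ref{eq:truth}).

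For (d), let $\Pi=(\Met,\Cov)$. By regularity, there is a finite set $Q\subseteq\Phi-P$ that meets every nonempty difference $\rho-\sigma$ with $\rho,\sigma\in\Sub\cup\{\emptyset\}$. Let $\xi_\rho$ be the conjunction of the members of $Q\cap\rho$. Call a cell $(\rho,d)$ \emph{critical} if it is not in $\Cov$, its restrictions to all strictly smaller subjects are in $\Cov$, and $\rho$ is contained in no $\pi_l$. We take the largest conceivable solution and cut a small hole in each critical cell:
\begin{equation}\label{eq:state}
e=\Big(\bigcup_{c\in\Met}[c]\;\cap\;\bigcap_l f_l^{\pi_l}\Big)\;-\bigcup_{(\rho,d)\text{ critical}}[d\land\xi_\rho].
\end{equation}
This is an event by P3.

We claim that, for $c\in\Met$, there is an $x\in e\cap[c]$ with $x\equiv_\sigma y$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\sigma=\pi_l$ and $y\in f_l\cap[c|\sigma]$;
\item[(ii)] $\sigma$ is a subject contained in no $\pi_l$, $(\sigma,c|\sigma)\in\Cov$, and $y\in[c|\sigma]$;
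\item[(iii)] $\sigma=\emptyset$, in which case there is no $y$ and no condition $x\equiv_\sigma y$.
\end{enumerate}
Since no subjects cross, in each case every $\pi_l$ is contained in $\sigma$ or disjoint from it. For each $\pi_l$ disjoint from $\sigma$, choose $y_l\in f_l\cap[c|\pi_l]$; this is possible because $f_l\models\Pi|\pi_l$. By (b), some $x'\in[c]$ satisfies $x'\equiv_\sigma y$ and $x'\equiv_{\pi_l}y_l$ for these $l$. For $\pi_l\subseteq\sigma$ we also have $x'\in f_l^{\pi_l}$. In case (i) this is clear, and in case (ii) it holds because $(\pi_l,c|\pi_l)\in\Cov$. Thus $x'\in\bigcap_lf_l^{\pi_l}$.

In all three cases, a critical cell $(\rho,c|\rho)$ has $\rho\not\subseteq\sigma$. For each such cell choose a member of $Q\cap(\rho-\sigma)$ and make it false, flipping if necessary. Call the result $x$. Then $x\in[c]$, $x\equiv_\sigma y$, and $x$ lies in none of the holes. If no chosen proposition is in $\pi_l$, then $x\equiv_{\pi_l}x'$, so $x\in f_l^{\pi_l}$. Suppose instead that the proposition chosen for $\rho$ is in $\pi_l$. Then $\pi_l$ meets $\rho$ and does not contain it, so $\pi_l$ is strictly smaller than $\rho$. By criticality $(\pi_l,c|\pi_l)\in\Cov$, and again $x\in f_l^{\pi_l}$. This proves the claim.

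By (iii), $e$ meets exactly the types in $\Met$; in particular, $e$ is a state. Every $y\in f_l$ satisfies $c|\pi_l$ for some $c\in\Met$, so (i) gives $e^{\pi_l}=f_l^{\pi_l}$. Hence a cell whose subject is contained in some $\pi_l$ is covered by $e$ iff it is in $\Cov$. The other members of $\Cov$ are covered by (ii).

Finally, take a cell that is not in $\Cov$. Among its restrictions that are not in $\Cov$, choose one, $(\rho,d)$, with $\rho$ minimal. If $\rho$ is contained in some $\pi_l$, we have just seen that $e$ does not cover $(\rho,d)$. Otherwise $(\rho,d)$ is critical, and $[d\land\xi_\rho]$ is a nonempty $\rho$-closed set disjoint from $e$, so again $e$ does not cover $(\rho,d)$. By the proof of (c), $e$ does not cover the original cell either. Thus $e\models\Pi$.
\end{proof}

\subsection{A Proof Theory}

The system $\AXS$ has the following axioms. Here $\nabla$ is any operator of agent $i$, and $c$ is any type for $i$, of any level and over any finite $P$.

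\medskip
\begin{tabular}{ll}
\textbf{A1.} & All instances of propositional tautologies.\\
\textbf{A2.} & $\nabla(\phi\rimp\psi)\rimp(\nabla\phi\rimp\nabla\psi)$.\\
\textbf{A3.} & $\phi\rimp\nabla\phi$, if $\phi$ is $i$-subjective.\\
\textbf{A4.} & $N_i^\pi\neg c\rimp N_i^\rho\neg(c|\rho)$, if $\rho\subseteq\pi$.\\
\textbf{A5.} & $N_i^\pi\neg c\rimp\neg L_i\neg(c|\pi)$.\\
\textbf{D.} & $\neg L_i\false$, in the KD45 case only.
\end{tabular}
\medskip

\noindent
The rules are modus ponens and necessitation for every operator. Axiom A5 is Levesque's characteristic axiom, relativized to a subject. Its usual side condition, that a certain formula be consistent, is replaced by the syntactic condition that $c$ be a type.

\begin{theorem}\label{thm:complete}
Let $\Sub$ be a regular family in which no two subjects cross. The logic of every Levesque structure for $\Sub$ is the set of theorems of $\AXS$. This set is decidable.
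\end{theorem}

\begin{proof}
If $[c]\subseteq e^\pi$, then by Lemma~\ref{lem:amalg} $e$ covers $(\pi,c|\pi)$. So it covers the restrictions of this cell and meets $[c|\pi]$. Hence A4 and A5 are sound. The other axioms and the rules are clearly sound.

For completeness, fix $P$. We first show by induction on $k$ that, for each agent, the disjunction of all $k$-types and the disjunction of all $k$-profiles are provable. For $0$-types this is a tautology. The assertion for $k$-profiles gives the assertion for $(k+1)$-types.

Assume the assertion for $k$-types. For a cell $(\pi,d)$, the formula $d$ is then provably equivalent to the disjunction of the types $c$ with $c|\pi=d$. So $L_i\neg d$ is provably equivalent to the conjunction of the corresponding formulas $L_i\neg c$. Moreover,
\begin{equation}\label{eq:cover}
\vdash N_i^\pi\neg c\dimp N_i^\pi\neg(c|\pi),
\end{equation}
by A4 in one direction and monotonicity in the other. Take any consistent assignment of truth values to the formulas $L_i\neg d$ and $N_i^\pi\neg d$, for all cells $(\pi,d)$. Let $\Met$ contain the types $c$ for which $L_i\neg c$ is false, and let $\Cov$ contain the cells $(\pi,d)$ for which $N_i^\pi\neg d$ is true. By these equivalences, A5, A4, and D give the three conditions on a profile, and the assignment is the one described by that profile. This completes the induction.

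Say that $\chi$ \emph{decides} $\phi$ if $\chi\rimp\phi$ or $\chi\rimp\neg\phi$ is provable. We show next that each $k$-type for $i$ decides each reduced $i$-objective formula $\alpha$ over $P$ of modal depth at most $k$. This is clear for $k=0$. If it holds for $k$, then $\alpha$ is provably equivalent to $\bigwedge_{c\in C}\neg c$, where $C$ is the set of $k$-types that imply $\neg\alpha$. Using (\ref{eq:cover}),
\begin{equation}\label{eq:eval}
\vdash L_i\alpha\dimp\bigwedge_{c\in C}L_i\neg c,\qquad
\vdash N_i^\pi\alpha\dimp\bigwedge_{c\in C}N_i^\pi\neg(c|\pi).
\end{equation}
So every $k$-profile for $i$ decides $L_i\alpha$ and $N_i^\pi\alpha$, which gives the assertion for $k+1$.

Now let $\phi$ be consistent. Since (\ref{eq:reduce}) follows from A1--A3, we may assume that $\phi$ is reduced, is over $P$, and has depth at most $k+1$. Consider the conjunctions of a $0$-type with one $k$-profile for each agent. Their disjunction is provable and each decides $\phi$, so one of them provably implies $\phi$. By flipping and Lemma~\ref{lem:amalg}(d) with $m=0$, every such conjunction is satisfiable in every Levesque structure. This proves completeness.

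To decide whether $\phi$ is satisfiable, list these finitely many conjunctions and evaluate $\phi$ under each by the recursion (\ref{eq:eval}).
\end{proof}

\subsection{Knowledge Bases as States}

The structures of Theorem~\ref{thm:exist} are far from concrete. When no subjects cross, there is a much simpler one. Call a Levesque structure a \emph{knowledge-base structure} if $Z$ is the set of truth assignments, $\equiv_\pi$ on $Z$ is agreement on $\pi$, and every state is definable. A state of agent $i$ is then just an $i$-objective formula, up to equivalence. Unlike the belief bases of \cite{LLS23}, this formula may itself say what other agents only know.

\begin{theorem}\label{thm:kb}
A regular family in which no two subjects cross has exactly one knowledge-base structure, up to isomorphism. The truth value of a formula at one of its worlds is computable from the agents' knowledge bases and the values of the propositions in the formula.
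\end{theorem}

\begin{proof}
Start with any Levesque structure $M$. By the proof of Theorem~\ref{thm:complete}, every definable set is a finite union of sets $[c]$. Since $[c]^\pi=[c|\pi]$, the definable sets are closed under $X\mapsto X^\pi$. It follows that, for $m\le1$, the states supplied by Lemma~\ref{lem:amalg}(b),(d) can be taken definable if the given states are. For (b) with $k=0$, keep the given states or use $[\true]$. In all other cases they are given by (\ref{eq:state}).

Define $M^\circ$ as follows. Its states of nature are the truth assignments, with $\equiv_\pi$ being agreement on $\pi$. Its states are the definable states of $M$, with the relations $\equiv_\pi$ of $M$. For $i$-objective $\alpha$, let $|\alpha|\subseteq S_i^\circ$ be the set on which $\alpha$ is true when subjective formulas are given the truth values that they have in $M$.

By the first paragraph, the sets $|c|$ are nonempty, partition $S_i^\circ$, and satisfy $|c|^\pi=\big|(c|\pi)\big|$. Also, $[\alpha]$ and $|\alpha|$ are unions over the same types. Hence $[\alpha]\mapsto|\alpha|$ is a well-defined injective map that preserves the Boolean operations and each operation $X\mapsto X^\pi$. In $M^\circ$, assign the set $|\alpha|$ to the state $[\alpha]$. Then P1 holds. By (\ref{eq:truth}) and induction on reduced formulas, $|\alpha|$ is the extension of $\alpha$ in $M^\circ$. This gives P3 and shows that all states are definable.

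P2 is clear for truth assignments. For states, P2(c) is witnessed by the definable set $\bigcap_lf_l^{\pi_l}$. P2(b) follows, since the relations of nested subjects commute, and those of disjoint subjects compose to the total relation.

In any knowledge-base structure, $[\alpha]$ is the only state that satisfies $O_i\alpha$. So it satisfies an $i$-subjective $\phi$ iff $O_i\alpha\rimp\phi$ is valid. By Theorem~\ref{thm:complete}, this is decidable and independent of the structure. These facts determine which tuples belong to each $[\alpha]$ and, by (\ref{eq:truth}), when $[\alpha]\equiv_\pi[\beta]$. Therefore matching the states defined by the same formula gives an isomorphism between any two knowledge-base structures.
\end{proof}

\section{Subjects That Cross}\label{sec:wild}

Now let $M$ be a Levesque structure for any family, and let $\pi$ and $\rho$ cross. Write $\approx$ for the composition of $\equiv_\pi$ and $\equiv_\rho$. By P2(b) it is an equivalence relation, and if $x\approx y$, then $x\equiv_\pi w\equiv_\rho y$ for some $w$. Think of $\approx$ as agreement on what the two subjects share. If $X$ is an event, then so is $X^\approx=(X^\pi)^\rho$.

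The plan is to use the shared part as a supply of data. Labels that belong to only one of the subjects let a state of agent 1 store a triple of sets, and let a state of agent 2 store relations between such sets. By forgetting the two subjects in turn, we can copy relations and take their unions and projections. This is enough to describe tilings.

We begin by showing that the shared part is infinite.

\begin{lemma}\label{lem:theta}
There are infinitely many $1$-objective formulas $\theta_0,\theta_1,\ldots$ whose extensions are nonempty, pairwise disjoint, and both $\pi$-closed and $\rho$-closed.
\end{lemma}

\begin{proof}
For $\{i,j\}=\{1,2\}$, let $\theta_0^i$ be a member of $\pi\cap\rho$ if there is one. Otherwise we are in the K45 case, and we let $\theta_0^i=L_j\false$. Put
\[ \theta_{m+1}^i=\neg\theta_0^i\land\neg L_j\false\land L_j\theta_m^j .\]
Disjointness and closure follow by induction on $m$. To satisfy $\theta_{m+1}^i$, give $j$ the state $[\theta_m^j]$, and flip $\theta_0^i$ if it is a true primitive proposition. Take $\theta_m=\theta_m^1$.
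\end{proof}

\subsection{Passing Relations Between Subjects}

We call $\pi$ the \emph{left} subject and $\rho$ the \emph{right} subject. Let $K\ge3$, and suppose that $\pi-\rho$ and $\rho-\pi$ each have at least $K$ members. Choose satisfiable, mutually exclusive, and exhaustive propositional formulas $a_0,\ldots,a_K$ over $\pi-\rho$. Choose $b_0,\ldots,b_K$ over $\rho-\pi$ in the same way. Where $a_k$ holds we say that the \emph{left tag} is $k$, and where $b_k$ holds that the \emph{right tag} is $k$. By flipping, the left tag can be changed freely within a $\equiv_\rho$-class, and the right tag within a $\equiv_\pi$-class.

Let $D$ be the set of events $X\subseteq S_1$ with $X^\approx=X$. A state $e\in T_1$ stores two triples of members of $D$:
\[ \ell_k(e)=(e\cap[a_k])^\approx,\qquad r_k(e)=(e\cap[b_k])^\approx\qquad(k=1,2,3).\]

A \emph{point} is a member of $S_2$. We write it as $y=(u,e)$, where $e\in T_1$ and $u$ comprises the other coordinates. Let $\bar u$ be the $\approx$-class of $u$, and let $U$ be the set of these classes. A \emph{list} is a sequence $h=h_1\ldots h_m$ of distinct members of $\{1,2,3\}$; the empty list is $\varepsilon$. The \emph{left value} of $y$ at $h$ is
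\[ \ell_h(y)=(\bar u,\ell_{h_1}(e),\ldots,\ell_{h_m}(e))\in U\times D^m .\]
The \emph{right value} $r_h(y)$ is defined in the same way.

A point is \emph{left-padded} if it satisfies $\pad_\pi=N_1^\pi\neg a_0$, and \emph{right-padded} if it satisfies $\pad_\rho=N_1^\rho\neg b_0$. A point's left tag, its left values, and whether it is left-padded depend only on its $\equiv_\pi$-class. The same holds on the right for $\equiv_\rho$. For lists $h,h'$ of equal length, put
\[ \link(h,h')=L_1\bigwedge_k(a_{h_k}\dimp b_{h'_k}).\]

\begin{lemma}\label{lem:link}
\begin{enumerate}
\item[(a)] If a point $w$ satisfies $\link(h,h')$, then $\ell_h(w)=r_{h'}(w)$.
\item[(b)] If $y$ is left-padded, $y'$ is right-padded, and $\ell_h(y)=r_{h'}(y')$, then $y\equiv_\pi w\equiv_\rho y'$ for some $w$ that satisfies $\link(h,h')$.
\item[(c)] Every member of $U\times D^{|h|}$ is $\ell_h(y)$ for some left-padded $y$, whose left tag may be prescribed. The same holds on the right.
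\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), let $y=(u,f)$ and $y'=(u',g)$. Since $u\approx u'$, there is a $u''$ with $u\equiv_\pi u''\equiv_\rho u'$. Put
\[ e=f^\pi\cap g^\rho\cap\Big[\bigwedge_k(a_{h_k}\dimp b_{h'_k})\Big].\]
Let $x\in f$. If $x$ has left tag $h_k$, then $x\in\ell_{h_k}(f)=r_{h'_k}(g)$. So $x\approx x'$ for some $x'\in g$ with right tag $h'_k$, and any $x''$ with $x\equiv_\pi x''\equiv_\rho x'$ lies in $e$. If the left tag of $x$ does not occur in $h$, change the right tag of $x$ to $0$. The result lies in $e$, because $[b_0]\subseteq g^\rho$. Thus $e^\pi=f^\pi$, and by symmetry $e^\rho=g^\rho$. Take $w=(u'',e)$.

For (c), let $X_1,X_2,X_3\in D$. The state $e=[a_0]\cup\bigcup_{k=1}^3(X_k\cap[a_k])$ satisfies $\pad_\pi$. Since tags can be changed within a $\approx$-class, $\ell_k(e)=X_k$. For the same reason, each class in $U$ contains a $u$ with the prescribed tag.
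\end{proof}

A \emph{wire} $(c,h,c',h')$ consists of a left tag $c$, a right tag $c'$, and two lists of equal length. For a set $W$ of wires, put
\[ \omega(W)=\pad_\pi\land\pad_\rho\land\bigvee_{(c,h,c',h')\in W}\big(a_c\land b_{c'}\land\link(h,h')\big).\]
We say that $W$ \emph{joins} a left-padded point $y$ to a right-padded point $y'$ if, for some $(c,h,c',h')\in W$, the left tag of $y$ is $c$, the right tag of $y'$ is $c'$, and $\ell_h(y)=r_{h'}(y')$.

\begin{lemma}\label{lem:wire}
Let $G$ be an event that consists of right-padded points, and let $E=G^\rho\cap[\omega(W)]$. Then $E^\pi$ is the set of left-padded points that $W$ joins to some point of $G$. If the right tag of every point of $G$ is the right tag of some wire in $W$, then $E^\rho=G^\rho$. The same holds with left and right exchanged.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:link}(a),(b), $W$ joins $y$ to $y'$ iff $y\equiv_\pi w\equiv_\rho y'$ for some $w\in[\omega(W)]$. This gives the first assertion. Under the hypothesis of the second, Lemma~\ref{lem:link}(c) shows that some point is joined to each point of $G$. Hence $G\subseteq E^\rho$.
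\end{proof}

A state $E\in T_2$ stores the relations
\[ \ell(E;c,h)=\{\ell_h(y): y\in E\text{ has left tag }c\},\qquad
r(E;c,h)=\{r_h(y): y\in E\text{ has right tag }c\}.\]
The first depends only on $E^\pi$, and the second only on $E^\rho$. We shall also use the formulas
\[ \full_\pi(c)=N_2^\pi\neg(a_c\land\pad_\pi),\qquad \full_\rho(c)=N_2^\rho\neg(b_c\land\pad_\rho).\]
The first says that $E^\pi$ contains every left-padded point with left tag $c$. By Lemma~\ref{lem:link}(c), it implies that $\ell(E;c,h)=U\times D^{|h|}$ for every $h$. The same holds on the right.

\subsection{Describing Tilings}

A \emph{domino system} is a finite set $\Delta$ with relations $H,V\subseteq\Delta^2$. A \emph{tiling} is a map $\tau:\mathbb N^2\to\Delta$ such that $(\tau(x,y),\tau(x+1,y))\in H$ and $(\tau(x,y),\tau(x,y+1))\in V$ for all $x,y$. A \emph{periodic tiling} is such a map on $\mathbb Z_m^2$, for some $m\ge1$.

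Gurevich and Koryakov \cite{GK72} (see also \cite{BGG97}) proved that the systems with a periodic tiling and the systems with no tiling are recursively inseparable: no decidable set contains all of the former and none of the latter. We may assume that $H$ and $V$ are nonempty, since otherwise there is plainly no tiling.

Fix a domino system. A \emph{color} is a tuple $c=(s,t_{13},t_{23},t_{31},t_{32})\in\{0,1\}\times\Delta^4$ such that, if $s=1$, then $(t_{13},t_{23})\in H$ and $(t_{31},t_{32})\in V$. A color describes a triple $(d_1,d_2,d_3)\in D^3$. The bit $s$ says whether $d_2$ is a successor of $d_1$, and $t_{kl}$ is the tile at $(d_k,d_l)$. Number the colors from $1$, and take $K\ge3$ large enough that every color is a tag.

A \emph{conflict} is a tuple $\kappa=(c,h,c',h')$, where $c$ and $c'$ are colors, such that either
\begin{itemize}
\item $h=h'=12$ and $s(c)\ne s(c')$, or
\item $h,h'\in\{13,23,31,32\}$ and $t_h(c)\ne t_{h'}(c')$.
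\end{itemize}
Both values of $s$ occur, so there is at least one conflict. A state $G\in T_2$ \emph{exhibits} $\kappa$ if $r(G;c,h)\cap r(G;c',h')\ne\emptyset$.

We use the following sets of wires:
\[
\begin{array}{ll}
W_0: & (1,123,c,123)\text{ for all colors }c,\ \text{ and }(2,1,c,1)\text{ for all colors }c\text{ with }s(c)=1;\\[2pt]
W_\kappa: & (1,12,c,h),\ (2,12,c',h'),\ \text{ and }(0,\varepsilon,c'',\varepsilon),\ (3,\varepsilon,c'',\varepsilon)\text{ for all colors }c'';\\[2pt]
W_=: & (k,12,k,12)\text{ for }k=0,1,2,3;\\[2pt]
W_\cup: & (k,12,k,12)\text{ for }k=0,1,2,\ \text{ and }(1,12,3,12),\ (2,12,3,12).
\end{array}
\]
Here $W_\kappa$ is defined for each conflict $\kappa=(c,h,c',h')$. Now define four $2$-subjective formulas:
\begin{align*}
\beta&=L_2\,\omega(W_0)\land\full_\pi(1)\land\full_\pi(2), &
\gamma&=\textstyle\bigvee_\kappa L_2\,\omega(W_\kappa),\\
\eta&=L_2\,\omega(W_\cup)\land\full_\pi(1)\land\full_\pi(2)\land\neg\full_\rho(3), &
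\delta&=L_2\,\omega(W_=).
\end{align*}

The formula $\beta$ says that every triple has a color and every element has a successor. It does not say that the colors fit together. The operators $N_2^\pi$ and $N_2^\rho$ can say that sets cover a space $\Omega$, but they do not directly say that two sets are disjoint. We get around this by observing that $X_1$ and $X_2$ intersect iff some $X_3\ne\Omega$ covers $\Omega$ together with each of them. The formulas $\gamma$, $\delta$, and $\eta$ carry out this test.

Say that a state $E$ \emph{passes} if, for every $E'\equiv_\pi E$ with $E'\models\delta$, there is an $E''\equiv_\rho E'$ with $E''\models\eta$.

\begin{lemma}\label{lem:pass}
Let $E\models\gamma$, let $\Omega=U\times D^2$, and let $X_k=\ell(E;k,12)$. Then some $E'\equiv_\pi E$ satisfies $\delta$. Moreover, $E$ passes iff $X_1\cup X_3=X_2\cup X_3=\Omega$ and $X_3\ne\Omega$.
\end{lemma}

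\begin{proof}
The points of $E$ are left-padded and have left tags in $\{0,1,2,3\}$. By Lemma~\ref{lem:wire}, $E^*=E^\pi\cap[\omega(W_=)]$ is a state with $E^*\equiv_\pi E$, and it satisfies $\delta$. By Lemma~\ref{lem:link}(a), every $E'\equiv_\pi E$ that satisfies $\delta$ has $r(E';k,12)=X_k$.

Suppose that $E$ passes, and choose $E''\equiv_\rho E^*$ with $E''\models\eta$. By Lemma~\ref{lem:wire}, $(E^*)^\rho$ contains every right-padded $y$ with right tag $3$ and $r_{12}(y)\in X_3$. Since $E''\models\neg\full_\rho(3)$, it follows that $X_3\ne\Omega$. A point of $E''$ with left tag $1$ has right tag $1$ or $3$, and its left and right values at $12$ are equal. So $\full_\pi(1)$ gives $\Omega=\ell(E'';1,12)\subseteq X_1\cup X_3$. Likewise $\Omega\subseteq X_2\cup X_3$.

Conversely, suppose that the three conditions hold, and let $E'\equiv_\pi E$ satisfy $\delta$. Put $E''=E'^\rho\cap[\omega(W_\cup)]$. By Lemma~\ref{lem:wire}, $E''\equiv_\rho E'$. The set $W_\cup$ joins every left-padded point with left tag $1$ or $2$ to a point of $E'$. So the same lemma shows that $E''$ satisfies $\full_\pi(1)$ and $\full_\pi(2)$. It does not satisfy $\full_\rho(3)$, since $r(E'';3,12)=X_3\ne\Omega$. Hence $E''\models\eta$.
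\end{proof}

\begin{lemma}\label{lem:conflict}
Let $G\models\beta$. Then some $E\equiv_\rho G$ satisfies $\gamma$. Moreover, some such $E$ passes iff $G$ exhibits a conflict.
\end{lemma}

\begin{proof}
For each conflict $\kappa=(c,h,c',h')$, put $E_\kappa=G^\rho\cap[\omega(W_\kappa)]$. By Lemma~\ref{lem:wire}, $E_\kappa\equiv_\rho G$, and clearly $E_\kappa\models\gamma$.

Suppose that $E\equiv_\rho G$ satisfies $L_2\,\omega(W_\kappa)$ and passes. In the notation of Lemma~\ref{lem:pass}, $X_1\subseteq r(G;c,h)$ and $X_2\subseteq r(G;c',h')$. Any member of $\Omega-X_3$ lies in both, so $G$ exhibits $\kappa$.

Conversely, suppose that $R=r(G;c,h)\cap r(G;c',h')$ is nonempty. Let $I$ be the set of left-padded points $y$ with left tag $3$ and $\ell_{12}(y)\in R$. By Lemma~\ref{lem:wire},
\[ I=\big(G^\rho\cap[\omega(\{(3,12,c,h)\})]\big)^\pi\;\cap\;\big(G^\rho\cap[\omega(\{(3,12,c',h')\})]\big)^\pi ,\]
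so $I$ is an event. Put $E=E_\kappa-I$. We still have $E\equiv_\rho G$, by Lemma~\ref{lem:wire} applied to the wires with left tag $0$, and $E\models\gamma$.

By Lemmas~\ref{lem:wire} and~\ref{lem:link}(c), $X_1=r(G;c,h)$ and $X_2=r(G;c',h')$. Every class in $U$ occurs in $G$, because $G\models\full_\pi(1)$. Hence $\ell(E_\kappa;3,12)=\Omega$, and $X_3=\Omega-R$. By Lemma~\ref{lem:pass}, $E$ passes.
\end{proof}

Consider the following statement about $M$:
\begin{equation}\tag{$*$}
\text{for every $G\models\beta$, some $E\equiv_\rho G$ satisfies $\gamma$ and passes.}
\end{equation}

\begin{lemma}\label{lem:star}
The formula $\beta$ is satisfiable in $M$. If the domino system has no tiling, then $(*)$ holds. If it has a periodic tiling, then $(*)$ fails.
\end{lemma}

\begin{proof}
Let $G_0$ be an event of right-padded points whose right tags are colors. Suppose that $W_0$ joins every left-padded point with left tag $1$ or $2$ to a point of $G_0$. By Lemma~\ref{lem:wire}, $G=G_0^\rho\cap[\omega(W_0)]$ then satisfies $\beta$, and $G^\rho=G_0^\rho$. By Lemma~\ref{lem:link}(c), this applies to the set of all right-padded points whose right tags are colors. So $\beta$ is satisfiable.

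Suppose that $(*)$ fails. By Lemma~\ref{lem:conflict}, some $G\models\beta$ exhibits no conflict. Fix $\bar u\in U$, and say that $(d_1,d_2,d_3)$ has color $c$ if $(\bar u,d_1,d_2,d_3)\in r(G;c,123)$. By $\full_\pi(1)$, every triple has a color. Since there is no conflict, the bit $s$ of such a color depends only on $(d_1,d_2)$. For the same reason, there is a single function $t:D^2\to\Delta$ such that its entry $t_{kl}$ is always $t(d_k,d_l)$. By $\full_\pi(2)$, for every $d$ there is a $d'$ such that $(d,d')$ has bit $1$. Choose $d^0,d^1,\ldots$ so that each $(d^x,d^{x+1})$ has bit $1$. The colors of the triples $(d^x,d^{x+1},d^y)$ show that $\tau(x,y)=t(d^x,d^y)$ is a tiling.

Now let $\tau:\mathbb Z_m^2\to\Delta$ be a periodic tiling. For $X\in D$, let $\#X$ be the least $l\in\{1,\ldots,m-1\}$ such that $X$ meets $[\theta_l]$, or $0$ if there is none. By Lemma~\ref{lem:theta}, the sets $[\theta_l]$ and $\emptyset$ show that $\#$ maps $D$ onto $\mathbb Z_m$. Give $(d_1,d_2,d_3)$ the color with $t_{kl}=\tau(\#d_k,\#d_l)$, and with $s=1$ iff $\#d_2=\#d_1+1$ in $\mathbb Z_m$.

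Let $G_0$ be the set of right-padded points $(u,e)$ whose right tag is the color of $(r_1(e),r_2(e),r_3(e))$. This set is definable, because $r_k(e)$ meets $[\theta_l]$ iff $e\models\neg L_1\neg(b_k\land\theta_l)$. Since $\#$ is onto, Lemma~\ref{lem:link}(c) shows that $G_0$ meets the condition in the first paragraph. The resulting $G$ satisfies $\beta$ and exhibits no conflict. By Lemma~\ref{lem:conflict}, $(*)$ fails.
\end{proof}

The statement $(*)$ has four alternating quantifiers over states, and the language has none. We remove them one at a time by having the agents reason about each other. Put
\[
\beta_1=L_1\gamma\land N_1^\rho\neg\beta,\qquad
\beta_2=L_2L_1\delta\land N_2^\pi\neg\beta_1,\qquad
\psi=L_1\neg L_2\neg L_1\eta\land N_1^\rho\neg\beta_2 .
\]
The formula $\psi$ has modal depth five. It depends on the domino system and on the tags, but not on $M$.

\begin{lemma}\label{lem:psi}
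The formula $\psi$ is satisfiable in $M$ iff $(*)$ holds.
\end{lemma}

\begin{proof}
Let $\alpha$ and $\alpha'$ be $i$-objective with $[\alpha]\ne\emptyset$, let $\sigma$ be a subject, and let $Y\subseteq S_i$ be an event. By (\ref{eq:truth}),
\begin{equation}\label{eq:step}
[\alpha]\subseteq([\alpha']-Y)^\sigma
\quad\text{iff}\quad
\text{some state that satisfies $L_i\alpha'\land N_i^\sigma\neg\alpha$ is disjoint from $Y$.}
\end{equation}
From left to right, the witness is $[\alpha']-Y$. We apply (\ref{eq:step}) three times. By the last three lemmas, in $S_1$ we have $[\beta]\ne\emptyset$, $[\beta]\subseteq[\gamma]^\rho$, and $[\gamma]\subseteq[\delta]^\pi$.

First, put $Y=([\delta]-[\eta]^\rho)^\pi\subseteq S_1$. This is the set on which agent 2's state does not pass. So $(*)$ says that $[\beta]\subseteq([\gamma]-Y)^\rho$. By (\ref{eq:step}), $(*)$ fails iff every $e\models\beta_1$ meets $Y$.

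Let $e\models\beta_1$. Then $e\subseteq[\delta]^\pi$, so $e^\pi\cap[\delta]$ is the largest $e'\equiv_\pi e$ that satisfies $L_1\delta$. Hence $e$ meets $Y$ iff some $e'\equiv_\pi e$ satisfies $L_1\delta$ and is not contained in $[\eta]^\rho$. Furthermore, $e'\subseteq[\eta]^\rho$ iff some $e''\equiv_\rho e'$ satisfies $L_1\eta$; for the forward direction take $e''=e'^\rho\cap[\eta]$. Therefore, in $S_2$,
\[ (*)\text{ fails}\quad\text{iff}\quad[\beta_1]\subseteq\big([L_1\delta]-[L_1\eta]^\rho\big)^\pi .\]
We have also seen that $[\beta_1]\subseteq[L_1\delta]^\pi$. The state $[\gamma]$ satisfies $\beta_1$, so $[\beta_1]\ne\emptyset$.

Second, by (\ref{eq:step}), $(*)$ holds iff every $f\models\beta_2$ meets $[L_1\eta]^\rho$. A state $f$ meets this set iff some $f'\equiv_\rho f$ meets $[L_1\eta]$; for the forward direction take $f'=f^\rho$. Therefore, in $S_1$,
\[ (*)\text{ holds}\quad\text{iff}\quad[\beta_2]\subseteq[\neg L_2\neg L_1\eta]^\rho .\]
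The state $[L_1\delta]$ satisfies $\beta_2$, so $[\beta_2]\ne\emptyset$.

Third, by (\ref{eq:step}) with $Y=\emptyset$, the last inclusion holds iff $\psi$ is satisfiable.
\end{proof}

\subsection{There Is No Proof Theory}

The aim of AX$'$ was to have Levesque's axiom $N_i\alpha\rimp\neg L_i\alpha$ for every $i$-objective $\alpha$ that is not a theorem. We can now show that this aim is incompatible with axiomatizability, even without committing to a particular structure.

\begin{theorem}\label{thm:nonre}
Let $\Sub$ be a regular family in which two subjects cross, or the family consisting of $\Phi$ and all its nonempty finite subsets. Let $\Lambda$ be a set of formulas such that
\begin{enumerate}
\item[(a)] $\Lambda$ contains every formula that is valid in all Levesque structures for $\Sub$;
\item[(b)] $\Lambda$ is closed under modus ponens and necessitation, and does not contain $\false$;
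\item[(c)] $\Lambda$ contains $N_i\alpha\rimp\neg L_i\alpha$ for every $i$-objective $\alpha\notin\Lambda$.
\end{enumerate}
Then neither $\Lambda$ nor its complement is recursively enumerable. In particular, this is true of the logic of every Levesque structure for $\Sub$.
\end{theorem}

\begin{proof}
Write $\Box_i\phi$ for $L_i\phi\land N_i\phi$, and $\Box\phi$ for $\Box_1\Box_2\phi$. The operator $\Box_i$ ranges over all worlds with the given state of agent $i$. So in any Levesque structure, $\Box\phi$ is true iff $\phi$ is valid.

If $\phi\in\Lambda$, then $\Box\phi\in\Lambda$, and so $\neg\Box\phi\notin\Lambda$. If $\phi\notin\Lambda$, then $\Box_2\phi\notin\Lambda$, because $\Box_2\phi\rimp\phi$ is valid. Since $\Box_2\phi$ is $1$-objective, (c) gives $\neg\Box\phi\in\Lambda$. Thus $\phi\mapsto\neg\Box\phi$ reduces each of $\Lambda$ and its complement to the other. If either were recursively enumerable, $\Lambda$ would be decidable.

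Given a domino system, we can compute a corresponding formula $\psi$. For a regular family, use a fixed crossing pair, whose differences are infinite and decidable. For the family of finite subjects, use two sets of size $K+1$ with one common member. By Lemmas~\ref{lem:star} and~\ref{lem:psi}, if there is a periodic tiling, then $\neg\psi$ is valid in every Levesque structure, so $\neg\psi\in\Lambda$. If there is no tiling, then $\neg\Box\neg\psi$ is valid in every Levesque structure, so $\neg\psi\notin\Lambda$. A decision procedure for $\Lambda$ would therefore contradict the theorem of Gurevich and Koryakov.

The logic of a Levesque structure satisfies (a) and (b) trivially, and (c) by (\ref{eq:truth}).
\end{proof}

\begin{corollary}\label{cor:many}
If two subjects of a regular family cross, then its Levesque structures have continuum many different logics.
\end{corollary}

\begin{proof}
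Add a function symbol for flipping each proposition. The Levesque structures are then the reducts of the models of a recursive many-sorted first-order theory, and ``$\phi$ is valid'' is a first-order sentence computable from $\phi$. By compactness and Theorem~\ref{thm:exist}, their logics form a nonempty closed subset of the Cantor space of sets of formulas. An isolated member would be determined by adding finitely many sentences to the theory. It would then be recursively enumerable, contrary to Theorem~\ref{thm:nonre}. So the set is perfect, and has the size of the continuum.
\end{proof}

The semantics of finite knowledge bases is lost as well.

\begin{proposition}\label{prop:nokb}
If two subjects of a regular family cross, then every Levesque structure has a state that is not definable.
\end{proposition}

\begin{proof}
Let $\pi$ and $\rho$ cross. Choose an infinite $\Psi\subseteq\pi-\rho$ whose members all belong to the same subjects. Let $a\in\Psi$ and $b\in\rho-\pi$. We show that the event
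\[ \Gamma=[L_1(a\dimp b)\land N_1^\rho\false]^\pi\subseteq S_2\]
is not definable. In particular it is nonempty, and so is a state.

Suppose that $\Gamma=[\chi]$, with $\chi$ reduced. Choose $q\in\Psi-\{a\}$ that does not occur in $\chi$. Partition $S_1$ into finitely many nonempty blocks according to the truth values of $a$ and of the formulas to which $\chi$ applies an operator of agent 1. In each block choose a member of $[q]$. By Lemma~\ref{lem:theta}, some $\theta=\theta_m$ is false at all the chosen members. Put
\[ e=[\neg a\lor q],\qquad f=[\neg a\lor(q\land\neg\theta)].\]
Both states meet every block. If $a\notin\sigma$, then $e^\sigma=f^\sigma=S_1$. If $a\in\sigma$, then $q\in\sigma$, and both $e^\sigma$ and $f^\sigma$ contain exactly those blocks that lie in $[\neg a]$. By (\ref{eq:truth}), $\chi$ has the same truth value at $(u,e)$ and $(u,f)$, for any $u$.

But $(u,e)\in\Gamma$, as the state $e\cap[a\dimp b]$ shows: flipping $b$ gives back $e$, and flipping $a$ and $q$ gives all of $S_1$. On the other hand, $f$ is $\pi$-closed. So any $f'\equiv_\pi f$ that satisfies $L_1(a\dimp b)$ is disjoint from $[b\land\theta]$, which is nonempty and $\rho$-closed. Such an $f'$ does not satisfy $N_1^\rho\false$. Hence $(u,f)\notin\Gamma$, a contradiction.
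\end{proof}

Combining the results of the last three sections gives the dichotomy.

\begin{theorem}\label{thm:main}
For $n\ge2$ agents and a regular family $\Sub$, the following are equivalent, in both the K45 case and the KD45 case.
\begin{enumerate}
\item[(a)] No two subjects in $\Sub$ cross.
\item[(b)] All Levesque structures for $\Sub$ have the same logic.
\item[(c)] The logic of every Levesque structure for $\Sub$ is decidable.
\item[(d)] The logic of some Levesque structure for $\Sub$ is recursively enumerable.
\item[(e)] In some Levesque structure for $\Sub$, every state is definable.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:complete} and~\ref{thm:kb}, (a) implies (b), (c), and (e). By Theorem~\ref{thm:exist}, (c) implies (d). If (a) fails, then (b), (d), and (e) fail, by Corollary~\ref{cor:many}, Theorem~\ref{thm:nonre}, and Proposition~\ref{prop:nokb}, respectively.
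\end{proof}

\subsection{Discussion}

One might suspect that the trouble comes from the circularity of P3, and that a semantics of bounded depth would avoid it. It would not. For two agents, let $S^0$ be the set of truth assignments, and let $S^{k+1}=S^0\times\mathcal P(S^k)$. The subsets of $S^k$ are the $(k+1)$-structures of Belle and Lakemeyer \cite{BL10}. Define $\equiv_\pi$ by recursion on $k$, as in P1. The postulates then hold level by level, with all sets as events.

Suppose that $\pi$ and $\rho$ are decidable, and that $\pi\cap\rho$, $\pi-\rho$, and $\rho-\pi$ are infinite. The formulas $\theta_m$ can then be taken propositional. The proofs of Lemmas~\ref{lem:link}--\ref{lem:psi} never identify one level with another, so they apply with $D$ consisting of subsets of $S^{k-5}$. Thus, for $k\ge5$, the formula $\psi$ is satisfiable in $S^k$ if there is no tiling, and unsatisfiable if there is a periodic tiling. Exactly one of $\Box_2\neg\psi$ and its negation holds throughout $S^{k+1}$, according to whether $\psi$ is unsatisfiable or satisfiable in $S^k$. It follows that validity is not recursively enumerable at any fixed depth $k+1\ge6$.

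The formula $L_i\alpha'\land N_i^\pi\neg\alpha$ is satisfiable, for satisfiable $i$-objective $\alpha$ and $i$-objective $\alpha'$, just when every possibility in $[\alpha]$ agrees on $\pi$ with one in $[\alpha']$. This resembles model-conservative extension, which is known to be undecidable for description logic terminologies \cite{LWW07}. Here the test is itself a formula, and so can become the object of another agent's knowledge. Lemma~\ref{lem:psi} rests on that fact.

\section{Conclusion}\label{sec:concl}

Only knowing about a subject can be added to Halpern and Lakemeyer's logic while keeping Levesque's truth conditions. Under our postulates, and for regular families, the outcome depends only on whether two subjects cross. If none do, there is a single logic, with a complete axiomatization, a decision procedure, and a semantics of finite knowledge bases. If two do, all of these are lost. So a KD45 agent may have Tweety, Opus, and birds as subjects, if the first two are disjoint and lie within the third. Adding a subject such as flying, which cuts across the first two, makes the logic non-axiomatizable.

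Several questions remain. Our decision procedure is nonelementary, and we have not determined the exact complexity. The positive results assume infinite differences between subjects; finite subjects may call for counting axioms, as a finite vocabulary does for one agent \cite{HL01}. When subjects cross, the states of nature in Theorem~\ref{thm:exist} carry more information than a truth assignment, and we do not know whether $Z$ can always be the set of truth assignments. Finally, our reduction applies $N_i^\pi$ to formulas that mention propositions outside $\pi$. We have not located the boundary for the fragment in which this is forbidden.

\end{document}
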